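# Stationary Points of a Two-Parametric Class of Merit Functions for the Second-Order Cone Complementarity Problem: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

We ask when stationary points of the Chi–Wan–Hao merit functions solve the second-order cone complementarity problem (SOCCP). Strong monotonicity turns out to be insufficient. We prove that, at every noncomplementary pair, the cosine of the angle between the two partial gradients exceeds $-1/3$. Hence, for linear SOCCPs with a symmetric positive definite matrix of condition number at most $17+12\sqrt2$, every stationary point is a solution. If some cone has dimension at least three, both constants are sharp for every choice of the two parameters: each larger condition number occurs for a problem with a nonglobal local minimizer. For a fixed positive definite linear problem, all stationary points are solutions once the first parameter is small enough. The results also hold for the untruncated version of the class.

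## 1. Introduction

Given continuously differentiable mappings $F,G:R^n\to R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in R^n$ with

$$F(\zeta)\in K,\qquad G(\zeta)\in K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}$ and $K^{l}=\{(x_0;\bar x)\in R\times R^{l-1}:x_0\ge\|\bar x\|\}$. Nonlinear complementarity problems and the optimality conditions of second-order cone programs have this form [2, 3].

One way to solve (1) is to minimize a merit function [4, 5]. Extending a function of Kanzow and Kleinmichel [7], Chen and Pan [6] studied

$$\phi_\tau(x,y)=\sqrt{x^2+y^2+(\tau-2)(x\circ y)}-x-y,\qquad \tau\in(0,4), \tag{2}$$

where $\circ$ is the Jordan product. The choice $\tau=2$ gives the Fischer–Burmeister (FB) function. For $\tau_1>0$ and $\tau_2\in(0,4)$, we consider

$$\Psi(x,y)=\Psi_{\tau_1,\tau_2}(x,y)=\frac{\tau_1}{2}\|(x\circ y)_+\|^2+\frac12\|p(x,y)\|^2, \tag{3}$$

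where $(\cdot)_+$ is the projection onto $K$ and

$$p=(\phi_{\tau_2})_+\quad\text{(truncated version)}\qquad\text{or}\qquad p=\phi_{\tau_2}\quad\text{(untruncated version)}. \tag{4}$$

The truncated version is the class of Chi, Wan, and Hao [1], which extends a function of Chen [8]. The untruncated version with $\tau_2=2$ is due to Chen [9]; see also [10]. Everything below applies to both versions. The solutions of (1) are the zeros of

$$f(\zeta)=\Psi(F(\zeta),G(\zeta)). \tag{5}$$

The Jordan-product term in (3) yields global error bounds and bounded level sets under weak assumptions [1, 8, 9]. A descent method, however, can only be expected to find a stationary point of $f$. We call a stationary point or local minimizer *spurious* if it does not solve (1).

Without that term, spurious stationary points are well understood. Chen and Tseng [5] excluded them for the FB merit function under column monotonicity, and Chen and Pan [6] treated $\frac12\|\phi_\tau\|^2$. Pan, Chang, and Chen [11] treated the FB merit function on symmetric cones under column monotonicity or the Cartesian $P_0$-property. The basic tool for such a merit function $\psi$ is the inequality

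$$\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle\ge0. \tag{6}$$

In [1], inequality (6) is given only for the second summand of (3). We know of no stationary point criterion for the full function on nonpolyhedral cones.

This leads us to ask how much of (6) survives the addition of the Jordan-product term. We show that (6) fails, and that its replacement is

$$\langle\nabla_x\Psi,\nabla_y\Psi\rangle>-\frac13\|\nabla_x\Psi\|\,\|\nabla_y\Psi\|\qquad\text{whenever }\Psi>0. \tag{7}$$

If some $n_i\ge3$, the constant is optimal for each $(\tau_1,\tau_2)$. For such $K$, consider the linear problems

$$F(\zeta)=\zeta,\qquad G(\zeta)=M\zeta+q. \tag{8}$$

We prove that spurious stationary points are absent for all $q$ and all symmetric positive definite $M$ of condition number $\kappa$ if and only if $\kappa\le17+12\sqrt2\approx33.97$. The same threshold governs spurious local minimizers. The parameters do not affect this threshold, but they do restrict where a monotone problem can have spurious points.

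Section 2 collects the algebraic tools and the gradient formulas. Section 3 proves (7). Section 4 derives the stationary point conditions and proves their sharpness. Section 5 gives an explicit example, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla F$ is the transposed Jacobian, and $x^{(i)}\in R^{n_i}$ is the $i$th block of $x$. Positive definite matrices need not be symmetric unless this is stated.

## 2. Preliminaries

All operations act blockwise, and $\Psi$ is a sum over the blocks. We therefore take $K=K^n$ until Proposition 9.

The Jordan product, with unit $e=(1;0)$, is

$$a\circ b=(\langle a,b\rangle;\ a_0\bar b+b_0\bar a). \tag{9}$$

It satisfies $\langle a\circ b,h\rangle=\langle a,b\circ h\rangle$, and $K^n$ is its cone of squares. The spectral values of $a$ are $a_0\pm\|\bar a\|$, and the larger one is denoted by $\lambda_{\max}(a)$. Squares, square roots, and the projection onto $K^n$ act on the spectral values and preserve the spectral vectors [3].

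For a unit vector $\omega\in R^{n-1}$, put $\hat a=a_0+\omega^T\bar a$, $\check a=a_0-\omega^T\bar a$, and $a_\perp=\bar a-(\omega^T\bar a)\omega$. The linear functionals $\hat a$ and $\check a$ are nonnegative on $K^n$, and

$$\widehat{a\circ b}=\hat a\,\hat b+a_\perp^Tb_\perp. \tag{10}$$

The same formula holds with checks in place of hats.

We use the following notation throughout:

$$\begin{gathered}\theta=\tau_2/4,\qquad \eta=1-\theta,\qquad s=x+y,\qquad d=x-y,\qquad c=x\circ y,\\ z=\sqrt{\theta s^2+\eta d^2},\qquad w=\frac{\tau_1}{2\eta}\,c_+.\end{gathered} \tag{11}$$

Then

$$\phi:=\phi_{\tau_2}(x,y)=z-s,\qquad s^2-d^2=4c,\qquad s^2-z^2=4\eta c. \tag{12}$$

For either choice in (4), the spectral factorization gives

$$\begin{gathered}\phi\circ p=p^2,\qquad \bar p=\beta\bar\phi\ \text{ for some }\beta\in[0,1],\\ p-\phi\in K^n,\qquad \phi^2-p^2\in K^n,\qquad p^2-(\phi_+)^2\in K^n.\end{gathered} \tag{13}$$

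If $\phi_0>0$, then $\lambda_{\max}(p)=\lambda_{\max}(\phi)$ and we may take $\beta\ge1/2$. We also have the scaling rule

$$\Psi_{\tau_1,\tau_2}(tx,ty)=t^2\,\Psi_{t^2\tau_1,\tau_2}(x,y),\qquad t>0. \tag{14}$$

**Lemma 1** (see [1, Proposition 8] and [6, Proposition 3.1]). *We have $\Psi(x,y)=0$ if and only if $x,y\in K^n$ and $\langle x,y\rangle=0$.*

**Lemma 2** (see [6] or [1, Lemma 3]). *If $z\notin\operatorname{int}K^n$, then $x$ and $y$ are scalar multiples of $z$.*

**Lemma 3** (Kantorovich inequality; see [13, Section 7.4]). *If $M$ is symmetric positive definite with spectral condition number $\kappa$, then*

$$\min_{h\ne0}\frac{\langle h,Mh\rangle}{\|h\|\,\|Mh\|}=\frac{2\sqrt\kappa}{1+\kappa}.$$

Gradient formulas for $\Psi$ appear in [1, 6, 9]. We need a form that is valid at all points, and we include a proof.

**Lemma 4.** *The function $\Psi$ is continuously differentiable. Write $u=\nabla_x\Psi(x,y)$ and $v=\nabla_y\Psi(x,y)$. There is $r\in R^n$ such that $z\circ r=p$ and*

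$$\tfrac12(u+v)=\eta\, s\circ w+\theta\, s\circ r-p,\qquad \tfrac12(u-v)=\eta\, d\circ(r-w). \tag{15}$$

*Proof.* The case $n=1$ follows by restriction from $n=2$, so let $n\ge2$. The set $\Omega=\{(x,y):z\in\operatorname{int}K^n\}$ is the complement of the zero set of a nonzero polynomial. On $\Omega$, the vector $z$ is smooth and $z\circ r=p$ determines $r$. Since $\frac12\|a_+\|^2$ has gradient $a_+$, differentiating $z^2=\theta s^2+\eta d^2$ and $4c=s^2-d^2$ gives (15) there.

We claim that $r$ is bounded on $\Omega$. With $C=\sqrt{2+2/\theta}$,

$$C^2z^2-p^2=(\phi^2-p^2)+(z+s)^2+(2\eta/\theta)d^2\in K^n.$$

Choose $\omega$ so that $z_\perp=0$. By (10), $|\hat p|\le C\hat z$ and $\hat z\hat r=\hat p$, and likewise for checks. Hence $|r_0|\le C$. The claim follows from $z_0\bar r=\bar p-r_0\bar z$ and $\|p\|\le C\|z\|\le\sqrt2Cz_0$.

At a point outside $\Omega$, let $r$ be any limit of these vectors along a sequence from $\Omega$. Then $z\circ r=p$, so by Lemma 2 the vectors $s\circ r$ and $d\circ r$ do not depend on the chosen limit. Thus $\nabla\Psi|_\Omega$ has a continuous extension, given by (15).

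A segment starting in $\Omega$ has only finitely many points outside $\Omega$. The increment of $\Psi$ along it is therefore the integral of this extension. By continuity, the same holds for every segment, which proves the lemma. □

## 3. The Angle between the Partial Gradients

In this section we prove (7). The idea is that, whenever $\langle u,v\rangle\le0$, doubling the weight of one suitable coordinate makes the inner product positive.

A subspace containing $e,x,y$ is a subalgebra, and reflection across it preserves $\Psi$, so it also contains $u$ and $v$. By restricting to such a subspace, or by appending zero coordinates, we may assume $n=3$. We write $a=(a_0,a_1,a_2)$ and $e_1=(0,1,0)$, and take $\hat a=a_0+a_1$ and $\check a=a_0-a_1$.

In Lemmas 5–7 we assume $\Psi(x,y)>0$, so that $z_0>0$. By (14), replacing $(x,y,\tau_1)$ with $(x/z_0,y/z_0,\tau_1z_0^2)$ divides $u,v$ by $z_0$ and preserves $\tau_1\|x+y\|^2$. After this scaling and a rotation of the last two coordinates, we have

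$$z_0=1,\qquad c_1\ge0,\qquad c_2=w_2=0,\qquad w_0\ge w_1\ge0. \tag{16}$$

Put $\Delta=1-\|\bar z\|^2\ge0$. The equation $z\circ r=p$ gives

$$\bar r=\bar p-r_0\bar z,\qquad \Delta r_0=p_0-\bar z^T\bar p. \tag{17}$$

Let $[a,b]=a_1b_2-a_2b_1$, and define

$$\Gamma(a,b)=\theta[s,a][s,b]+\eta[d,a][d,b]-[z,a][z,b],\qquad \Gamma(a)=\Gamma(a,a). \tag{18}$$

Finally, set

$$\begin{gathered}\gamma=1-\theta s_0^2-\eta d_0^2,\qquad \alpha=\theta(1-s_0^2),\qquad \delta=d_0^2-s_0^2=-4x_0y_0,\\ k=s_2^2-z_2^2,\qquad \mu=2\eta c_1=s_0s_1-z_1,\qquad P=\widehat{p^2}\ge0.\end{gathered}$$

The nonnegativity of $\Gamma$ below is a form of an operator inequality used in [3, 5, 6]. We also need its trace and some of its exact values.

**Lemma 5.** (i) *We have $0\le\gamma\le\Delta$. As quadratic forms in $\bar a\in R^2$, both $\Gamma(a)$ and $\Gamma(a)-\gamma[z,a]^2$ are positive semidefinite, with traces $\gamma$ and $\gamma\Delta$, respectively.*

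(ii) *If $c_1>0$, there is $\sigma\in R$ such that*

$$s_2=\sigma d_0,\quad d_2=\sigma s_0,\quad z_2=s_0s_2,\quad \phi_2=-\phi_0s_2,\quad [s,d]=2\sigma c_1, \tag{19}$$

$$\begin{aligned}\Gamma(e_1)&=\sigma^2(\alpha\delta+\gamma s_0^2)=k-\eta\sigma^2\delta,\\ \Gamma(e_1,z)&=-\sigma^2\mu\theta\delta,\\ \Gamma(e_1,\phi)&=-\sigma^2\mu\big(\theta\delta+s_0(1-d_0^2)\big).\end{aligned} \tag{20}$$

*Proof.* (i) Let $A=1-\gamma$ and $B=\theta\|\bar s\|^2+\eta\|\bar d\|^2$. The definition of $z$ reads

$$1+\|\bar z\|^2=A+B,\qquad \bar z=\theta s_0\bar s+\eta d_0\bar d.$$

The numbers $1-A$ and $1-B$ have sum $\Delta\ge0$. Their product is $AB-\|\bar z\|^2$, which is nonnegative by the Cauchy–Schwarz inequality. Hence $0\le\gamma\le\Delta$.

The same inequality gives $[z,a]^2\le A(\theta[s,a]^2+\eta[d,a]^2)$. Thus $\Gamma(a)\ge0$ and $\gamma[z,a]^2\le A\Gamma(a)\le\Gamma(a)$. The two traces are $B-\|\bar z\|^2=\gamma$ and $\gamma-\gamma\|\bar z\|^2=\gamma\Delta$.

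(ii) We have $s_0s_1-d_0d_1=2c_1>0$ and $s_0s_2-d_0d_2=0$. So $(s_0,d_0)\neq(0,0)$, and (19) follows. Substituting (19) and the formula for $\bar z$ into (18), we get

$$\Gamma(e_1,a)=-\sigma\big(\theta(1-s_0^2)d_0[s,a]+\eta(1-d_0^2)s_0[d,a]\big).$$

Taking $a=e_1,z,s$ and using $[s,z]=\eta d_0[s,d]$ and $[d,z]=-\theta s_0[s,d]$ gives (20). □

**Lemma 6.** *The number $\varepsilon=(\theta/\eta)\|\phi\circ r\|^2+4\eta\langle c,w^2\rangle$ is positive, and*

$$\eta^{-1}\langle u,v\rangle=\varepsilon+2\langle w,p^2\rangle+\Gamma(w-r)-kw_1^2, \tag{21}$$

$$\eta^{-1}u_2v_2=\frac\theta\eta(\phi\circ r)_2^2+kw_0^2+2w_0\phi_2p_2+\gamma r_2^2-(w_0-r_0)^2\,\Gamma(e_1). \tag{22}$$

*Proof.* Both terms of $\varepsilon$ are nonnegative. The second is positive if $c_+\ne0$. The first is positive if $p\neq0$, because $\langle\phi\circ r,z\rangle=\langle\phi,p\rangle=\|p\|^2$. Since $\Psi>0$, we get $\varepsilon>0$.

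Let $Q$ be a symmetric bilinear form, write $Q(a)=Q(a,a)$, and put $g=w-r$. By (15), $\frac12(u+v)=\eta X+\theta Y$, where $X=s\circ w-p$ and $Y=-\phi\circ r$. We have $X-Y=s\circ g$ and

$$Q(\eta X+\theta Y)=\eta Q(X)+\theta Q(Y)-\theta\eta Q(X-Y).$$

Subtracting $Q(\frac12(u-v))=\eta^2Q(d\circ g)$ and using $z\circ g=z\circ w-p$, we obtain

$$\begin{aligned}\eta^{-1}Q(u,v)={}&\frac\theta\eta Q(\phi\circ r)+Q(s\circ w)-Q(z\circ w)+2Q(\phi\circ w,p)\\&+Q(z\circ g)-\theta Q(s\circ g)-\eta Q(d\circ g).\end{aligned} \tag{23}$$

For $Q=\langle\cdot,\cdot\rangle$, the identity $\|a\circ b\|^2=\langle a^2,b^2\rangle-[a,b]^2$, together with (12) and (13), turns (23) into (21).

For $Q(a,b)=a_2b_2$, use $(a\circ b)_2=a_0b_2+b_0a_2$. Since $z_2=\theta s_0s_2+\eta d_0d_2$, the second line of (23) equals $\gamma g_2^2-g_0^2\Gamma(e_1)$. This gives (22). □

**Lemma 7.** *If $\langle u,v\rangle\le0$, then the following hold.*

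(i) *$w_1>0$, $c_1>0$, $s_2\ne0$, and $|s_0|<1$. In particular, $\phi_0=1-s_0>0$.*

(ii) *$\hat z>|\hat s|$, $\check z>|\check s|$, and $0<\theta\mu\le\alpha$.*

(iii) *$\gamma|r_0|\le\lambda_{\max}(\phi)\le2w_1$.*

(iv) *$\Gamma(e_1,p)\le P/2$.*

(v) *$\tau_1s_2^2>32\eta^2$.*

*Proof.* (i) By (21), $kw_1^2\ge\varepsilon>0$. Hence $w_1>0$, which forces $c_1>0$ and $\hat c>0$. By (19), $0<k=s_2^2(1-s_0^2)$.

(ii) Put $\Lambda=4\eta\hat c>0$. From (16),

$$\langle c,w^2\rangle=\tfrac12(\hat c\hat w^2+\check c\check w^2)\ge2\hat cw_1^2,\qquad \langle w,p^2\rangle\ge w_1P.$$

Therefore (21) implies

$$2P\le w_1(k-2\Lambda). \tag{24}$$

By (10) and (12), $\hat z^2-\hat s^2=k-\Lambda>0$ and $\check z^2-\check s^2=k-4\eta\check c\ge k-\Lambda$. This proves the first two inequalities. The third follows from $\mu=1-s_0^2-(\hat z-s_0\hat s)$.

(iii) If $\phi\in K^3$, then $P\ge\phi_2^2=\phi_0^2s_2^2$, while $k\le2\phi_0s_2^2$. So (24) gives $w_1\ge\phi_0\ge\lambda_{\max}(\phi)/2$.

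If $\phi\notin K^3$, then $(\phi_+)^2=\lambda_{\max}(\phi)\phi_+$, so $P\ge\lambda_{\max}(\phi)\hat\phi$ by (13). Also $\hat\phi>0$ and $k-\Lambda=\hat\phi(\hat z+\hat s)\le4\hat\phi$. Again (24) gives $\lambda_{\max}(\phi)\le2w_1$.

In both cases, (17) yields $\gamma|r_0|\le\Delta|r_0|\le p_0+\|\bar p\|=\lambda_{\max}(\phi)$.

(iv) If $s_0\ge|d_0|$, then $\delta\le0$ and

$$\theta\delta+s_0(1-d_0^2)\ge\delta+s_0(1-d_0^2)=(1-s_0)(s_0+d_0^2)\ge0.$$

Thus $\Gamma(e_1,p)=\beta\Gamma(e_1,\phi)\le0$ by (20).

If $s_0<|d_0|$, then $\gamma\le2\phi_0\le2p_0$. Indeed, $\gamma\le1\le\phi_0$ when $s_0\le0$, and $\gamma\le1-s_0^2\le2\phi_0$ otherwise. Every unit vector $\xi\in R^2$ satisfies $\xi_1\,\xi^T\bar p\le(\|\bar p\|+p_1)/2$. Since $\Gamma$ is positive semidefinite with trace $\gamma$,

$$\Gamma(e_1,p)\le\frac\gamma2(\|\bar p\|+p_1)\le p_0(\|\bar p\|+p_1)\le\frac12\big(p_0^2+\|\bar p\|^2+2p_0p_1\big)=\frac P2.$$

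(v) By (10) and (13), $P=\hat\phi\hat p+\beta\phi_2^2\ge\phi_2^2/2$. Also $w_1\le\hat w/2=\tau_1\Lambda/(16\eta^2)$ and $\Lambda(k-2\Lambda)\le k^2/8$. Hence (24) gives $\phi_2^2\le\tau_1k^2/(128\eta^2)$. The claim follows because $\phi_2\ne0$ and $k^2=\phi_2^2s_2^2(1+s_0)^2<4\phi_2^2s_2^2$. □

We now remove the normalization and state the main estimate for one cone.

**Proposition 8.** *Let $x,y\in R^n$ satisfy $\Psi(x,y)>0$ and $\langle u,v\rangle\le0$. Then*

$$n\ge3,\qquad x_0y_0<0,\qquad \tau_1\|x+y\|^2>2(4-\tau_2)^2,$$

*and there is a unit vector $\xi\in R^n$ such that $\langle u,v\rangle+\langle u,\xi\rangle\langle v,\xi\rangle>0$.*

*Proof.* Work in the coordinates (16). By Lemma 7(i) and (19), $[s,d]\ne0$. So $\bar x$ and $\bar y$ are linearly independent, and the original dimension is at least three. Lemma 2 then gives $\Delta>0$. The bound on $\|x+y\|$ follows from Lemma 7(v). It remains to show that $\delta>0$ and $\langle u,v\rangle+u_2v_2\ge\eta\varepsilon$.

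In (21), use $\langle w,p^2\rangle\ge w_1P$ and $\Gamma(w-r)\ge w_1^2\Gamma(e_1)-2w_1\Gamma(e_1,r)$. With (17), (20), and Lemma 7(iv), this gives

$$\eta^{-1}\langle u,v\rangle\ge\varepsilon-\eta\sigma^2\delta w_1^2+w_1\big(P+2r_0\Gamma(e_1,z)\big). \tag{25}$$

In (22), substitute $r_2=p_2-r_0z_2$ and discard $\gamma p_2^2$. With $D=\Gamma(e_1)-\gamma z_2^2$, we get

$$\begin{aligned}\eta^{-1}u_2v_2\ge{}&\eta\sigma^2\delta w_0^2+2w_0r_0\Gamma(e_1)+2p_2(w_0\phi_2-\gamma r_0z_2)\\&-Dr_0^2+\frac\theta\eta(\phi\circ r)_2^2.\end{aligned} \tag{26}$$

*Case 1.* Suppose $r_0\ge0$. By (20) and (25),

$$\eta^{-1}\langle u,v\rangle\ge\varepsilon-\sigma^2\delta w_1(\eta w_1+2\theta\mu r_0). \tag{27}$$

Since $\langle u,v\rangle\le0$, this forces $\delta>0$. We estimate the last three terms of (26). First,

$$p_2(w_0\phi_2-\gamma r_0z_2)=\beta\phi_0s_2^2\big((1-s_0)w_0+s_0\gamma r_0\big)\ge0,$$

because $0\le\gamma r_0\le2w_0$ and $|s_0|<1$. Second, $1-d_0^2=\gamma-\theta\delta\le\gamma$, so

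$$D=\sigma^2\big(\alpha\delta+\gamma s_0^2(1-d_0^2)\big)\le\sigma^2(\alpha\delta+\gamma^2s_0^2).$$

Third, $(\phi\circ r)_2=-\phi_0s_2\big(\beta\phi_0+(1+s_0)r_0\big)$, and $k\ge\eta\sigma^2\delta$ by (20). Hence

$$\frac\theta\eta(\phi\circ r)_2^2\ge\frac{\alpha k}{\eta}r_0^2\ge\sigma^2\alpha\delta r_0^2.$$

Inserting these estimates and (20) into (26), and using Lemma 7(ii) and (iii), we find

$$\begin{aligned}\eta^{-1}u_2v_2&\ge\sigma^2\delta w_0(\eta w_0+2\alpha r_0)+\sigma^2s_0^2\gamma r_0(2w_0-\gamma r_0)\\&\ge\sigma^2\delta w_1(\eta w_1+2\theta\mu r_0).\end{aligned}$$

Adding (27) completes this case.

*Case 2.* Suppose $r_0<0$. By (17), $p\notin K^3$. So we are in the untruncated version, and $p=\phi$. By (17) and Lemma 7(ii),

$$0>\Delta r_0=\tfrac12(\hat z\check\phi+\check z\hat\phi)-z_2\phi_2>-z_2\phi_2=s_0\phi_0s_2^2.$$

Thus $s_0<0$ and $\phi_0=1+|s_0|>2|s_0|$. As $|z_2|\le1$, it follows that

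$$\Delta|r_0|\le z_2\phi_2\le\min\{\phi_2^2/2,\ |\phi_2|\}. \tag{28}$$

Lemma 5(i) gives $|\Gamma(e_1,z)|\le\Delta$, $\Gamma(e_1)\le\Delta$, and $D\le\Delta^2$. Since $P\ge\phi_2^2$, (25) and (28) imply

$$\eta^{-1}\langle u,v\rangle\ge\varepsilon-\eta\sigma^2\delta w_1^2,$$

so again $\delta>0$. Because $\phi\notin K^3$, Lemma 7(iii) gives $w_0\ge w_1\ge\phi_0>1$. Also $-\gamma r_0z_2\phi_2\ge0$. Hence (26) and (28) give

$$\eta^{-1}u_2v_2\ge\eta\sigma^2\delta w_0^2-w_0\phi_2^2+2w_0\phi_2^2-\phi_2^2\ge\eta\sigma^2\delta w_1^2.$$

Adding the last two displays completes the proof. □

**Proposition 9.** *Let $K$ be any product of second-order cones, $\tau_1>0$, and $\tau_2\in(0,4)$. If $\Psi(x,y)>0$, then $\langle u,v\rangle>-\frac13\|u\|\|v\|$. In particular, $u$ and $v$ are nonzero.*

*Proof.* On a block where $\Psi$ vanishes, both gradients vanish; set $T_i=I$ there. On any other block, Proposition 8 gives $\langle u^{(i)},T_iv^{(i)}\rangle>0$ with $T_i=I$ or $T_i=I+\xi\xi^T$. The matrix $T=\operatorname{diag}(T_1,\dots,T_m)$ satisfies $\|T-\frac32I\|\le\frac12$. As in Wielandt's inequality [13, Section 7.4],

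$$0<\langle u,Tv\rangle\le\tfrac32\langle u,v\rangle+\tfrac12\|u\|\|v\|.\qquad\square$$

## 4. Stationary Points and Local Minimizers

In this section $K$ is a general product. We first give a condition that excludes spurious stationary points.

**Condition 10.** At the point $\zeta$, for all $a,b\in R^n$,

$$\nabla F(\zeta)a+\nabla G(\zeta)b=0\ \Longrightarrow\ \langle a,b\rangle\le-\tfrac13\|a\|\|b\|. \tag{29}$$

With $0$ in place of $-\frac13$, this is the column monotonicity of $\nabla F(\zeta)$ and $-\nabla G(\zeta)$ used in [5, 11].

**Proposition 11.** *A stationary point of $f$ at which Condition 10 holds solves (1). In particular, let $F(\zeta)=\zeta$, and let $G$ be strongly monotone with modulus $\rho$ and Lipschitz continuous with constant $L$. Then every stationary point is a solution if*

(i) *$L\le3\rho$, or*

(ii) *$G$ is a gradient mapping and $L\le(17+12\sqrt2)\rho$.*

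*Proof.* Stationarity means $\nabla F(\zeta)u+\nabla G(\zeta)v=0$. If $f(\zeta)>0$, then (29) contradicts Proposition 9. So $\zeta$ is a solution by Lemma 1.

For $F(\zeta)=\zeta$, condition (29) reads $\langle b,\nabla G(\zeta)b\rangle\ge\frac13\|b\|\|\nabla G(\zeta)b\|$. This is immediate under (i). Under (ii) it follows from Lemma 3, since for $\kappa\ge1$ we have $2\sqrt\kappa/(1+\kappa)\ge1/3$ exactly when $\kappa\le17+12\sqrt2$. □

Next we prove a converse. For a positive definite matrix $M$, define

$$\chi(M)=\min_{b\ne0}\frac{\langle b,M^Tb\rangle}{\|b\|\,\|M^Tb\|}\in(0,1]. \tag{30}$$

This is the cosine of the operator angle of $M^T$ in the sense of Gustafson [12].

**Proposition 12.** *Suppose that some $n_i\ge3$. Fix $\tau_1>0$, $\tau_2\in(0,4)$, and a positive definite matrix $M$. The following are equivalent.*

(i) *$\chi(M)\ge1/3$.*

(ii) *For every orthogonal $U$ and every $q$, the function $f$ for problem (8) with data $(U^TMU,q)$ has no spurious stationary point.*

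(iii) *For every such $U$ and $q$, it has no spurious local minimizer.*

*If $M$ is symmetric, these statements hold if and only if its condition number is at most $17+12\sqrt2$.*

*Proof.* Since $\chi(U^TMU)=\chi(M)$, Proposition 11 shows that (i) implies (ii). Clearly (ii) implies (iii). The last assertion follows from the equivalence and Lemma 3.

Suppose now that $\chi=\chi(M)<1/3$. We construct a spurious local minimizer. Assume $n_1\ge3$, and let $e_0,e_1,e_2$ be the first three coordinate vectors of $R^n$. Put $a=\sqrt{\chi/(1-\chi)}<1/\sqrt2$. The angle between $ae_0+e_1$ and $ae_0-e_2$ has cosine $a^2/(1+a^2)=\chi$. Hence there are an orthogonal $U$ and $\nu>0$ such that $N=\nu^{-1}U^TMU$ satisfies

$$N^T(ae_0+e_1)=ae_0-e_2. \tag{31}$$

For $t>0$, take $q=t\nu(e_2-Ne_1)$. At $\zeta=t(e_1+h)$ we have $G(\zeta)=t\nu(e_2+g)$, where $g=Nh$. Consider $h$ in the ellipsoid

$$E=\{h:\|h\|^2+\|Nh\|^2\le(1-\sqrt2a)^2\},$$

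and put $j=(e_1+h)\circ(e_2+g)$ and $\ell=\sqrt{h_0^2+g_0^2}$.

By (31), $g_1+h_2=a(h_0-g_0)\ge-\sqrt2a\ell$. Therefore the first block of $j$ satisfies

$$j^{(1)}_0\ge\langle h^{(1)},g^{(1)}\rangle-\sqrt2a\ell.$$

The vector part of this block is $(g_0,h_0,0,\dots,0)+h_0\bar g^{(1)}+g_0\bar h^{(1)}$. Its norm is at least

$$\ell\big(1-\sqrt{\|h\|^2+\|g\|^2}\big)\ge\sqrt2a\ell.$$

Thus $\lambda_{\max}(j^{(i)})\ge\langle h^{(i)},g^{(i)}\rangle$ for $i=1$. The same holds for $i>1$, where $j^{(i)}=h^{(i)}\circ g^{(i)}$.

Since $\lambda_{\max}(j^{(i)})\le\sqrt2\|j^{(i)}_+\|$, summation gives $\langle h,Nh\rangle\le\sqrt{2m}\,\|j_+\|$. Consequently,

$$f(t(e_1+h))\ge\frac{\tau_1t^4\nu^2}{4m}\langle h,Nh\rangle^2,\qquad h\in E. \tag{32}$$

At $h=0$ the Jordan product vanishes and $\phi=t(\sqrt{1+\nu^2}\,e_0-e_1-\nu e_2)\in K$. So $f(te_1)=t^2(1+\nu^2)$. Together with (32), this shows that $f>0$ on all of $t(e_1+E)$. Choose $t$ so that

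$$\tau_1t^2>\frac{4m(1+\nu^{-2})}{\big(\min_{h\in\operatorname{bd}E}\langle h,Nh\rangle\big)^2}. \tag{33}$$

Then $f$ is larger on the boundary of $t(e_1+E)$ than at its center. Its minimum over this compact set is therefore attained in the interior, at a spurious local minimizer. □

The problem just constructed is strongly monotone and hence solvable, so the local minimizer is not global.

Proposition 12 also shows that the other constants are optimal for each $(\tau_1,\tau_2)$ when some $n_i\ge3$. Take a symmetric matrix of condition number $\kappa>17+12\sqrt2$. At the resulting spurious minimizer, Lemma 3 gives

$$\frac{\langle u,v\rangle}{\|u\|\|v\|}\le-\frac{2\sqrt\kappa}{1+\kappa},$$

and the right side tends to $-1/3$ as $\kappa\downarrow17+12\sqrt2$. So Proposition 9 is sharp. For Proposition 11(i), let $M$ rotate one plane through an angle with cosine $\rho\in(0,1/3)$ and fix its orthogonal complement. Then $L=1$, the modulus is $\rho$, and $\chi(M)=\rho$.

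We finally describe what remains true for monotone problems that violate Condition 10. Here the parameters do matter.

**Proposition 13.** (i) *Let $\zeta$ be a spurious stationary point at which $\nabla F(\zeta)$ and $-\nabla G(\zeta)$ are column monotone. Then $x=F(\zeta)$ and $y=G(\zeta)$ have a block $i$ with*

$$n_i\ge3,\qquad x_0^{(i)}y_0^{(i)}<0,\qquad \|x^{(i)}+y^{(i)}\|>(4-\tau_2)\sqrt{2/\tau_1}.$$

(ii) *Let $M$ be positive definite. There is $\epsilon_0>0$, depending only on $M$, $K$, and $\tau_2$, such that $f$ has no spurious stationary point for problem (8) whenever $\tau_1\|q\|^2\le\epsilon_0$.*

*Proof.* (i) Column monotonicity gives $\langle u,v\rangle\le0$. Blocks on which $\Psi$ vanishes contribute zero, so some block with $\Psi>0$ has $\langle u^{(i)},v^{(i)}\rangle\le0$. Apply Proposition 8 to it.

(ii) By (14), we may replace $(\tau_1,q)$ with $(1,\sqrt{\tau_1}\,q)$. Assume $\|q\|\le1$, and let $C$ denote constants depending only on $M$, $K$, and $\tau_2$. Let $x$ be stationary and $y=Mx+q$. Then $u=-M^Tv$, and Euler's identity for the two homogeneous summands of (3) gives

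$$2\|c_+\|^2+\|p\|^2=\langle x,u\rangle+\langle y,v\rangle=\langle q,v\rangle.$$

The gradient of $\frac12\|p\|^2$ is continuous and positively homogeneous of degree one. Hence $\|v\|\le C(\|x\|\|c_+\|+\|x\|+1)$, and Young's inequality yields $\|c_+\|^2\le C\|q\|(1+\|x\|)^2$. It follows that

$$\langle x,Mx\rangle=\langle x,y\rangle-\langle x,q\rangle\le\sqrt m\,\|c_+\|+\|q\|\|x\|\le C\|q\|^{1/2}(1+\|x\|).$$

Thus $(x,y)\to0$ as $q\to0$, uniformly over all stationary points. For small $q$, part (i) shows that none of them is spurious. □

## 5. An Explicit Example

We illustrate Proposition 12 with data that can be checked by hand. Let $K=K^3$ and

$$M=\begin{pmatrix}5&-2&-2\\-2&1&0\\-2&0&5\end{pmatrix},\qquad q=t\begin{pmatrix}2\\-1\\1\end{pmatrix},\qquad t>0.$$

The leading principal minors of $M$ are $5,1,1$, so $M$ is symmetric positive definite. Since $q\in K^3$, the unique solution of the SOCCP is $\zeta^*=0$.

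Relation (31) holds with $N=M$, $\nu=1$, and $a=1/2$, and we have $q=t(e_2-Me_1)$. From $\operatorname{tr}M=11$ and $\operatorname{tr}M^{-1}=27$, every eigenvalue $\lambda$ of $M$ satisfies $\lambda+\lambda^{-1}<28$. Hence, on the boundary of $E$,

$$\langle h,Mh\rangle\ge\frac{(1-1/\sqrt2)^2}{28}>0.003,$$

and the right side of (33) is less than $10^6$. We draw three consequences.

(i) If $\tau_1t^2\ge10^6$, then $f$ has a spurious local minimizer for every $\tau_2\in(0,4)$. In particular, the single problem with $t=4000$ has one for each of the three parameter pairs tested in [1].

(ii) For fixed $t$ and $\tau_2$, Proposition 13 shows that $\zeta^*$ is the only stationary point when $\tau_1$ is small. So increasing $\tau_1$ alone creates a spurious local minimizer.

(iii) For $m$ independent copies of the problem in (i), the function $f$ is separable and has at least $2^m-1$ spurious local minimizers.

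## 6. Conclusions

The Jordan-product term gives the merit functions of [1, 8, 9] their error bounds, but it can create nonglobal local minimizers for strongly monotone problems. We have measured this effect exactly. The cosine of the angle between the partial gradients exceeds $-1/3$ at all noncomplementary pairs. When some cone has dimension at least three, this bound is optimal, and $17+12\sqrt2$ is the critical condition number for symmetric positive definite linear problems. Neither constant depends on the parameters, although a sufficiently small $\tau_1$ removes all spurious stationary points of a given positive definite linear problem.

The proof of Proposition 8 uses the fact that any two vectors lie in a subalgebra of dimension at most three. We do not know whether (7) holds for irreducible symmetric cones of rank three or more.

## References

[1] X. Chi, Z. Wan, and Z. Hao, "A two-parametric class of merit functions for the second-order cone complementarity problem," *Journal of Applied Mathematics*, vol. 2013, Article ID 571927, 2013.

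[2] F. Alizadeh and D. Goldfarb, "Second-order cone programming," *Mathematical Programming*, vol. 95, pp. 3–51, 2003.

[3] M. Fukushima, Z. Q. Luo, and P. Tseng, "Smoothing functions for second-order-cone complementarity problems," *SIAM Journal on Optimization*, vol. 12, pp. 436–460, 2002.

[4] J. S. Chen and S. Pan, "A survey on SOC complementarity functions and solution methods for SOCPs and SOCCPs," *Pacific Journal of Optimization*, vol. 8, pp. 33–74, 2012.

[5] J. S. Chen and P. Tseng, "An unconstrained smooth minimization reformulation of the second-order cone complementarity problem," *Mathematical Programming*, vol. 104, pp. 293–327, 2005.

[6] J. S. Chen and S. Pan, "A one-parametric class of merit functions for the second-order cone complementarity problem," *Computational Optimization and Applications*, vol. 45, pp. 581–606, 2010.

[7] C. Kanzow and H. Kleinmichel, "A new class of semismooth Newton-type methods for nonlinear complementarity problems," *Computational Optimization and Applications*, vol. 11, pp. 227–251, 1998.

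[8] J. S. Chen, "Two classes of merit functions for the second-order cone complementarity problem," *Mathematical Methods of Operations Research*, vol. 64, pp. 495–519, 2006.

[9] J. S. Chen, "A new merit function and its related properties for the second-order cone complementarity problem," *Pacific Journal of Optimization*, vol. 2, pp. 167–179, 2006.

[10] S. Pan and J. S. Chen, "A one-parametric class of merit functions for the symmetric cone complementarity problem," *Journal of Mathematical Analysis and Applications*, vol. 355, pp. 195–215, 2009.

[11] S. Pan, Y. L. Chang, and J. S. Chen, "Stationary point conditions for the FB merit function associated with symmetric cones," *Operations Research Letters*, vol. 38, pp. 372–377, 2010.

[12] K. Gustafson, "The angle of an operator and positive operator products," *Bulletin of the American Mathematical Society*, vol. 74, pp. 488–492, 1968.

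[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd edition, Cambridge University Press, Cambridge, UK, 2013.
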